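# Instance-Wise Coreset Bounds for $k$-Clustering via an Inverse Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset is a small weighted set that preserves the clustering cost of a dataset for all choices of $k$ centers. In Euclidean space, about $\varepsilon^{-2}$ points suffice for fixed $k$, and specially designed instances need this many. It was recently shown that correlated sampling does better on well-behaved low-dimensional data. That work asked for the weakest assumptions permitting such an improvement, and whether one is possible in high dimension.

We answer both questions for bounded data, every fixed $k\ge2$ and every power $z\ge1$. Our main result is a dimension-free *inverse theorem*. If a dataset in the unit ball has an $\varepsilon$-coreset of size $\varepsilon^{-2+\eta}$, constructed by any method, then it lies at average distance $\varepsilon^{\Omega(\eta)}$ from some set of $\varepsilon^{-O(1/\eta^2)}$ points. In particular, *every* sufficiently large well-separated point set is a hard instance. As a consequence, a bounded distribution on a Hilbert space has coresets of size $\varepsilon^{-2+\Omega(1)}$ if and only if its quantization dimension is finite. Whenever it is finite, a determinantal sampler achieves such a size.

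## 1 Introduction

Coresets let a clustering algorithm run on a small weighted summary in place of its input [HM04, FL11]. In *$(k,z)$-clustering*, the cost of a set $C$ of at most $k$ centers is the average $z$-th power of the distance from a data point to $C$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An *$\varepsilon$-coreset* preserves this cost within a factor $1\pm\varepsilon$ for every $C$.

The worst case over Euclidean datasets of unrestricted dimension is now understood. The optimal size is
$$\tilde\Theta\big(\min\{k^{(2z+2)/(z+2)}\varepsilon^{-2},\,k\varepsilon^{-z-2}\}\big),$$
and importance sampling attains it [CLSS22, HLW24, HHLX26]. For fixed $k$ this is $\tilde\Theta(\varepsilon^{-2})$. The lower bounds come from particular configurations, such as an orthonormal basis, and say nothing about a given dataset.

Several works therefore impose structure on the input. Bansal et al. [BCP+24] obtain size $\tilde O(k\varepsilon^{-2})$ for cost-stable $k$-means instances, and exhibit stable instances that need this many input points. Hu, Huang and Xu [HHX26] study uniform sampling on data drawn from mixtures. Subquadratic bounds are known on the line, and for $k=1$ in small dimension [BCJ+22, HHHW23].

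Closest to our work, Chakraborty, Mukherjee, Revankar and Tran [CMRT26] use determinantal point processes (DPPs) to reach the exponent $2d/(d+1)$ in $\mathbb R^d$, for fixed $d$ and under distributional assumptions. They ask for the weakest conditions under which the worst-case bound can be beaten, and whether this can be done in high dimension.

A necessary condition requires a lower bound that holds for every dataset. This leads to our question: what does the existence of a small coreset force a dataset to look like?

**Our Contribution.** We show that it forces the dataset to be compressible in the plain metric sense.

**Theorem 1.1 (Informal; see Theorem 3.6).** *Fix $k\ge2$ and $z\ge1$, and let $P$ be any dataset in the unit ball, in any dimension.*

1. *If $P$ has an $\varepsilon$-coreset of size $\varepsilon^{-2+\eta}$, then some $\varepsilon^{-O(1/\eta^2)}$ centers serve $P$ at average distance at most $\varepsilon^{\eta/30}$.*
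2. *If every set of $\exp(O(\log^3(1/\varepsilon)))$ centers leaves average distance at least $1/\mathrm{polylog}(1/\varepsilon)$, then every $\varepsilon$-coreset of $P$ has size $\tilde\Omega(\varepsilon^{-2})$.*

No randomness, isotropy or near-orthogonality is assumed. By the first part, *every* set of $\varepsilon^{-c/\eta^2}$ points in the unit ball with pairwise distances above $4\varepsilon^{\eta/30}$ needs more than $\varepsilon^{-2+\eta}$ coreset points. On every dataset covered by the second part, independent importance sampling is optimal up to logarithmic factors for fixed $k$. This includes large Gaussian samples in dimension $\mathrm{polylog}(1/\varepsilon)$, so subgaussianity by itself does not help. For $k$-means on separated clusters of this kind, the lower bound becomes $\tilde\Omega(k\varepsilon^{-2})$ (Corollary 3.7).

Together with a converse, the theorem identifies the weakest assumption exactly.

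**Theorem 1.2 (Informal; see Theorem 4.1).** *A bounded distribution on a Hilbert space has $\varepsilon$-coresets of size $\varepsilon^{-2+\Omega(1)}$ if and only if its quantization dimension $s$ is finite. In $\mathbb R^d$, the optimal exponent of every bounded distribution lies between $2s/(s+3)$ and $2s/(s+2)$.*

The difficulty is to avoid any dependence on the dimension. Given a coreset with $m$ atoms, we want a function that equals $1$ on the atoms, is small outside a compressible set, and is a cheap combination of clustering costs. Placing a bump on each atom costs about $\sqrt{mp}$, where $p$ is the dimension of their span. As $p$ can equal $m$, this proves only $m\gtrsim1/\varepsilon$.

We instead form a random integer combination $Z$ of the atoms, add a little Gaussian noise, and test whether a shift by $x$ is *hidden* by $Z$. A shift by an atom is always hidden. On each spectral block of the coreset, $Z$ can include enough atoms to save nearly the whole factor $\sqrt p$ while keeping its covariance small. Small covariance in turn makes the set of hidden shifts compressible.

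Several ingredients have precedents. The passage from Fourier integrals to ridge functions is Barron's [Bar93]. The noise is that of the geometric mechanism in differential privacy [GRS12]. Our counting step resembles the packing arguments of [HT10] and the sampling argument of [BK97]. Gaining from sums of many generators is familiar from bounds for codes [NS09]. For nearly orthogonal, isotropic points, ReLU interpolants of weight $\tilde O(\sqrt m)$ were constructed by a different method in [BELM20].

## 2 Preliminaries

**Notations.** Let $H\neq\{0\}$ be a real separable Hilbert space, for instance $\mathbb R^d$, and let $B$ be its closed unit ball. We write $P_E$ for the orthogonal projection onto $E$, $\partial(x,C)$ for the distance from $x$ to $C$, and $\sigma(f)=\int f\,d\sigma$. The symbol $\lesssim$ hides absolute constants, and $\lesssim_z$ hides constants depending only on $z$.

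**$(k,z)$-Clustering and Coresets.** A *dataset* is a Borel probability measure $\mu$ on $B$. A finite point set is identified with its uniform measure, after translating and scaling it into $B$. Put $\mathrm{cost}_z(\mu,C)=\int\partial(x,C)^z\,d\mu(x)$.

**Definition 2.1 (Coreset).** An *$\varepsilon$-coreset of size $m$* for $\mu$ is a nonnegative measure $\nu$ supported on at most $m$ points of $B$ such that
$$\mathrm{cost}_z(\nu,C)\in(1\pm\varepsilon)\,\mathrm{cost}_z(\mu,C)\qquad\text{for all }C\subset H,\ 1\le|C|\le k.$$
We denote the least such size by $N_\mu(\varepsilon)$.

Our lower bounds allow atoms anywhere in $B$. Our upper bounds use only data points.

**Quantization.** Let $q_M(\mu)=\inf_{|A|\le M}\mathrm{cost}_1(\mu,A)\le1$ be the optimal $M$-median cost. The (upper) *quantization dimension* [GL00] and the *coreset exponent* are
$$s(\mu)=\limsup_{M\to\infty}\frac{\log M}{\log(1/q_M(\mu))},\qquad \alpha(\mu)=\limsup_{\varepsilon\to0}\frac{\log N_\mu(\varepsilon)}{\log(1/\varepsilon)}.$$
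Both are $0$ for finitely supported $\mu$. In $\mathbb R^d$ we have $s(\mu)\le d$.

**Ridge discrepancy.** For probability measures $\mu,\nu$ on $B$, put $\sigma=\mu-\nu$ and
$$D=D(\mu,\nu)=\sup_{\|u\|=1,\ t\in\mathbb R}\big|\sigma(|\langle u,\cdot\rangle-t|)\big|.$$
Since $\sigma(1)=0$, it suffices to take $|t|\le1$, and $t=-1$ gives $|\sigma(\langle u,\cdot\rangle)|\le D$. By homogeneity,
$$\big|\sigma(|\langle\xi,\cdot\rangle-t|)\big|\le D\|\xi\|\qquad(\xi\in H,\ t\in\mathbb R).\tag{1}$$
We also use the elementary identity
$$a^2=\int_{-\Lambda}^{\Lambda}|a-t|\,dt-\Lambda^2+(|a|-\Lambda)_+^2\qquad(a\in\mathbb R,\ \Lambda>0).\tag{2}$$

**Samplers via determinantal point processes.** Partition $B$, up to a null set, into finitely many cells $Q$ of positive mass. The DPP with background measure $\mu$ and projection kernel
$$\mathbf K(x,y)=\sum_Q\frac{\mathbf 1_Q(x)\mathbf 1_Q(y)}{\mu(Q)}$$
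draws one point $X_Q$ from each cell, independently and according to $\mu$. It gives this point the weight $\mathbf K(X_Q,X_Q)^{-1}=\mu(Q)$. We call it a *partition sampler*.

## 3 Coreset Lower Bounds for Every Dataset

### 3.1 A general inverse theorem

We first prove a statement about ridge discrepancy, and then specialize it to clustering.

**Theorem 3.1 (Inverse Theorem).** *There are absolute constants $c_1,\kappa_0>0$ with the following property. Let $\mu,\nu$ be probability measures on $B$, with $\nu$ supported on at most $m$ points. Let $0<\kappa\le\kappa_0$ satisfy $D\sqrt m\le\kappa$, and put*
$$\ell=\log(m/\kappa),\qquad M=\exp\big(c_1\ell^3/\log^2(1/\kappa)\big).$$
*Then*
$$q_M(\mu)\le c_1\kappa^{1/10}\ell+\sqrt{\max\{0,\sigma(\|\cdot\|^2)\}}.$$

The proof uses three lemmas. The first describes test functions on which $\mu$ and $\nu$ nearly agree.

**Lemma 3.2.** *Let $E\subset H$ be a finite-dimensional subspace. Suppose that $f(y)=\int_Ee^{i\langle\xi,y\rangle}d\omega(\xi)$ is $L$-Lipschitz on $E$, where $\omega$ is a finite complex measure with $\int\|\xi\|\,d|\omega|\le W$. Then $|\sigma(f\circ P_E)|\lesssim\sqrt{DLW}$.*

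*Proof.* Fix a smooth probability density $w$ supported in $[-1,1]$. For $0<h\le1$, let
$$\psi(a)=\int e^{i(1+ht)a}w(t)\,dt.$$
This is $e^{ia}$ times a fixed Schwartz function evaluated at $ha$, so $\|\psi''\|_1\lesssim1/h$. Since $\psi(a)=\frac12\int|a-t|\psi''(t)\,dt$, inequality (1) gives $|\sigma(\psi(\langle\xi,\cdot\rangle))|\lesssim D\|\xi\|/h$.

For $x\in B$, the quantity
$$\int\psi(\langle\xi,x\rangle)\,d\omega(\xi)=\int f((1+ht)P_Ex)\,w(t)\,dt$$
is within $Lh$ of $f(P_Ex)$. Hence $|\sigma(f\circ P_E)|\lesssim DW/h+Lh$. If $DW\le L$, optimize over $h$. Otherwise use the trivial bound $2L$. ∎

**The test function.** Let $E$ have dimension $p$, let $y_1,\dots,y_m\in E\cap B$, and let $\rho>0$ and $0<\theta\le1/10$ satisfy
$$\theta\sum_{j}\langle v,y_j\rangle^2\le\rho^2\|v\|^2\qquad(v\in E).\tag{3}$$
Let $\zeta_1,\dots,\zeta_m$ be independent random integers with $\mathbb P(\zeta_j=n)=\frac{1-\theta}{1+\theta}\theta^{|n|}$. Let $G$ be an independent standard Gaussian vector in $E$. The vector
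$$Z=\sum_j\zeta_jy_j+\rho G$$
has a smooth positive density $\pi$ on $E$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define
$$f(y)=\mathbb E\,\chi\Big(\log\frac{\pi(Z+y)}{\theta\,\pi(Z)}\Big)\in[0,1].\tag{4}$$

**Lemma 3.3.** *We have $f(y_j)=1$ for every $j$. Moreover, $f$ satisfies the hypotheses of Lemma 3.2 with $L\lesssim1/\rho$ and $W\lesssim\sqrt{p/\theta}\,/\rho$.*

*Proof.* Since $\mathbb P(\zeta_j=n+1)\ge\theta\,\mathbb P(\zeta_j=n)$ for all $n$, we have $\pi(x+y_j)\ge\theta\pi(x)$ for all $x$. This gives $f(y_j)=1$.

Differentiating the Gaussian density shows that $\nabla\log\pi(Z)=-\mathbb E[G\mid Z]/\rho$. By Jensen's inequality, every unit vector $v\in E$ satisfies
$$\int\frac{\langle v,\nabla\pi\rangle^2}{\pi}\le\rho^{-2},\qquad\int|\langle v,\nabla\pi\rangle|\le\rho^{-1}.\tag{5}$$
Let $\Psi(a,b)=a\,\chi(\log(b/a))$. Its derivative in $a$ is $\chi-\chi'$, which is bounded. A change of variables gives $f(y)=\int\Psi(\pi(x-y),\pi(x)/\theta)\,dx$. Therefore
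$$|f(y)-f(y')|\lesssim\|\pi(\cdot-y)-\pi(\cdot-y')\|_1\le\|y-y'\|/\rho.$$

The function $\chi(a)e^{-a/2}$ is Schwartz. So $\chi(a)=\int g(\tau)e^{(1/2+i\tau)a}d\tau$ for a fixed Schwartz function $g$. Put $\phi_\tau=\pi^{1/2+i\tau}$, which has norm $1$ in $L^2(E)$. By Fubini's and Plancherel's theorems, with the unitary Fourier transform,
$$\begin{aligned}f(y)&=\int g(\tau)\,\theta^{-1/2-i\tau}\int_E\phi_\tau(x+y)\overline{\phi_\tau(x)}\,dx\,d\tau\\&=\int g(\tau)\,\theta^{-1/2-i\tau}\int_Ee^{i\langle\xi,y\rangle}|\hat\phi_\tau(\xi)|^2\,d\xi\,d\tau.\end{aligned}$$
Here $|\hat\phi_\tau|^2$ is a probability density. By (5), its second moment is $\|\nabla\phi_\tau\|_2^2\le(\frac14+\tau^2)p/\rho^2$. The Cauchy–Schwarz inequality and integration over $\tau$ give the bound on $W$. ∎

The next lemma says that $Z$ hides few shifts. The dimension of $E$ does not appear in it.

**Lemma 3.4.** *Let $0<\gamma\le1/64$, $\beta=\rho/\gamma$ and $t=\lceil2\log(2m)/\log(1/\gamma)\rceil$. The set $Y=\{y\in E\cap B:f(y)\ge1/2\}$ can be covered by at most $2(2e/\theta)^t$ balls of radius $2\sqrt{\beta\log(8e^2/\theta)}$.*

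*Proof.* If $y\in Y$, then (4) shows that $\pi(Z+y)\ge(\theta/e)\pi(Z)$ with probability at least $1/2$. Let $\mathbf Z=(Z_1,\dots,Z_n)$ consist of independent copies of $Z$. For every Borel set $\mathcal A\subset E^n$, it follows that
$$\mathbb P\big(\mathbf Z\in\mathcal A+(y,\dots,y)\big)=\int_{\mathcal A}\prod_i\pi(x_i+y)\,dx\ \ge\ (\theta/e)^n\big(2^{-n}-\mathbb P(\mathbf Z\notin\mathcal A)\big).\tag{6}$$
Also $\mathbb E\zeta_j^2=2\theta/(1-\theta)^2\le3\theta$, so (3) gives
$$\mathbb E\langle v,Z\rangle^2\le4\rho^2\|v\|^2.\tag{7}$$

*Step 1: packing in the seminorm $|v|_*=\max_j|\langle v,y_j\rangle|$.* Take $n=t$. Let $\mathcal A$ consist of the tuples $(x_1,\dots,x_t)$ such that, for each $j$, more than half of the indices $i$ satisfy $|\langle x_i,y_j\rangle|\le\beta$. By (7), $\mathbb P(|\langle Z,y_j\rangle|>\beta)\le4\gamma^2$. A union bound gives
$$\mathbb P(\mathbf Z\notin\mathcal A)\le m\,2^t(2\gamma)^t\le2^{-t-1},$$
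where the last step uses $8\gamma\le\sqrt\gamma$ and the choice of $t$.

If $|y-y'|_*>2\beta$, then the translates of $\mathcal A$ by $(y,\dots,y)$ and $(y',\dots,y')$ are disjoint, because two majorities share an index. For $y\in Y$, the translate has probability at least $\frac12(\theta/2e)^t$ by (6). Hence a maximal subset of $Y$ with pairwise $|\cdot|_*$-distances above $2\beta$ has at most $2(2e/\theta)^t$ points.

*Step 2: from the seminorm to the norm.* Let $y,y'\in Y$ satisfy $|y-y'|_*\le2\beta$, and put $v=(y-y')/(2\beta)$. Then $|v|_*\le1$ and $\rho\|v\|\le\gamma$. For $|a|\le1$,
$$\mathbb Ee^{a\zeta_j}\le1+a^2\,\mathbb E(\cosh\zeta_j-1)\le1+a^2\sum_{n\ge1}(e\theta)^n\le e^{4\theta a^2}.$$
With (3), this gives $\mathbb Ee^{\langle v,Z\rangle}\le e^{5\gamma^2}\le2$.

Apply (6) with $n=1$ and $\mathcal A=\{x:\langle v,x\rangle\ge-1\}$. By (7), $\mathbb P(Z\notin\mathcal A)\le1/4$. Thus
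$$\frac{\theta}{4e}\le\mathbb P\big(\langle v,Z\rangle\ge\langle v,y\rangle-1\big)\le2e^{1-\langle v,y\rangle},$$
so $\langle v,y\rangle\le\log(8e^2/\theta)$. The same bound holds for $\langle-v,y'\rangle$. Adding the two gives $\|y-y'\|^2\le4\beta\log(8e^2/\theta)$. The maximal set from Step 1 therefore provides the centers of the required cover. ∎

*Proof of Theorem 3.1.* Take $\kappa_0=64^{-20}$, and put $\gamma=\kappa^{1/20}$ and $\rho=\gamma^5$. List the atoms of $\nu$ as $x_1,\dots,x_m$, with repetitions if necessary. Let $F$ be their span.

*The part orthogonal to $F$.* For a standard Gaussian vector $G$ in $F$, we have $\|P_Fx\|^2=\mathbb E\langle G,x\rangle^2$. Apply (2) with $a=\langle G,x\rangle$ and $\Lambda=\kappa^{-1/3}$. For $x\in B$, the last term of (2) has expectation in $[0,3/\Lambda^2]$. So (1) gives
$$|\sigma(\|P_F\cdot\|^2)|\le2\Lambda D\sqrt m+3/\Lambda^2\le5\kappa^{2/3}.$$
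Since $\nu$ is supported in $F$,
$$\int\partial(x,F)^2d\mu=\sigma(\|\cdot\|^2)-\sigma(\|P_F\cdot\|^2)\le\sigma(\|\cdot\|^2)+5\kappa^{2/3}.\tag{8}$$

*The spectral blocks of $F$.* Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $\sum_jx_j\otimes x_j$ on $F$, in decreasing order of eigenvalue. The trace is at most $m$, so the $i$-th eigenvalue is at most $m/i$. Split $F$ into the orthogonal subspaces
$$E_l=\mathrm{span}\{e_i:\gamma^{-l}\le i<\gamma^{-l-1}\},\qquad l=0,1,\dots$$
A nonzero block has $\gamma^{-l}\le m$. Hence there are $J\lesssim\ell/\log(1/\kappa)$ nonzero blocks.

In such a block, take $y_j=P_{E_l}x_j$ and $\theta=\rho^2\gamma^{-l}/m\le\rho^2$. The eigenvalue bound gives (3). Furthermore,
$$\frac{\dim E_l}{\theta}\le\frac{m}{\rho^2\gamma},\qquad\log(1/\theta)\le\ell.$$
Let $f_l$ and $Y_l$ be the corresponding function and set. Since $\nu(f_l\circ P_{E_l})=1$, Lemmas 3.2 and 3.3 give
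$$\mu\{x:P_{E_l}x\notin Y_l\}\le2\,|\sigma(f_l\circ P_{E_l})|\lesssim\big(D\sqrt m\,\rho^{-3}\gamma^{-1/2}\big)^{1/2}\le\gamma^2.$$
By Lemma 3.4, $Y_l$ is covered by $\exp(O(\ell^2/\log(1/\kappa)))$ balls of radius $O(\gamma^2\sqrt\ell)$.

*The centers.* Let $A$ consist of $0$ and all sums of one ball center from each block. Then $\log|A|\lesssim\ell^3/\log^2(1/\kappa)$. Outside a set of $\mu$-measure $O(J\gamma^2)$,
$$\partial(x,A)\le\partial(x,F)+O(\gamma^2\sqrt{J\ell}).$$
On the exceptional set, $\partial(x,A)\le1$. Integrating, and using (8), $J\lesssim\ell$ and $\gamma^2=\kappa^{1/10}$, completes the proof. ∎

### 3.2 Euclidean $(k,z)$-Clustering

Queries with two centers control both quantities in Theorem 3.1.

**Proposition 3.5.** *Let $k\ge2$, $z\ge1$ and $0<\varepsilon\le1/3$. Let $\nu$ be an $\varepsilon$-coreset for $\mu$, rescaled to total mass one. Then*
$$D\lesssim_z\varepsilon\log^2(1/\varepsilon),\qquad|\sigma(\|\cdot\|^2)|\lesssim_z\varepsilon\log^4(1/\varepsilon).$$

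*Proof.* Sending a single center to infinity shows that the original total mass lies in $1\pm\varepsilon$. So the rescaled measure is a $3\varepsilon$-coreset.

Fix a unit vector $u$ and $|t|\le1$. Put $a(x)=|\langle u,x\rangle-t|$ and $b(x)=\|x-tu\|^2$, so that $a^2\le b\le4$ on $B$. For $\lambda>0$, the centers $C_\lambda=\{(t\pm1/\lambda)u\}$ satisfy
$$\lambda^2\partial(x,C_\lambda)^2=1-2a(x)\lambda+b(x)\lambda^2.\tag{9}$$
Let $\Phi(\lambda)=\sigma\big((1-2a\lambda+b\lambda^2)^{z/2}\big)$. The coreset property gives $|\Phi|\lesssim_z\varepsilon$ on $[0,1/4]$.

The quadratic in (9) factors as $(1-w\lambda)(1-\bar w\lambda)$ with $|w|=\sqrt b\le2$. Hence $\Phi$ extends holomorphically to $|\lambda|<1/2$, where it is bounded by $2^{z+1}$. Its Taylor polynomial $T$ of degree $n=\lceil\log_2(1/\varepsilon)\rceil\ge2$ therefore also satisfies $|T|\lesssim_z\varepsilon$ on $[0,1/4]$.

Markov's polynomial inequality states that $\max|T'|\le8n^2\max|T|$ on this interval, for every polynomial of degree at most $n$. Applying it twice gives $|\Phi'(0)|\lesssim_zn^2\varepsilon$ and $|\Phi''(0)|\lesssim_zn^4\varepsilon$. Now
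$$\Phi'(0)=-z\,\sigma(a),\qquad\Phi''(0)=z\,\sigma(b)+z(z-2)\,\sigma(a^2).$$
The first formula bounds $D$. For $t=0$, identity (2) with $\Lambda=1$ gives $|\sigma(a^2)|\le2D$, and the second formula then bounds $\sigma(\|\cdot\|^2)$. ∎

**Theorem 3.6 (Coreset Size for Every Dataset).** *There is an absolute constant $c_2$ such that the following hold for all $k\ge2$, $z\ge1$ and every probability measure $\mu$ on $B$.*

*(a) Let $0<\eta\le2$ and $0<\varepsilon\le\varepsilon_0(\eta,z)$. If $N_\mu(\varepsilon)\le\varepsilon^{-2+\eta}$, then*
$$q_M(\mu)\le\varepsilon^{\eta/30}\qquad\text{for }M=\varepsilon^{-c_2/\eta^2}.$$

*(b) Let $0<\varepsilon\le1/3$ and $M=\exp(c_2\log^3(1/\varepsilon))$. Then*
$$N_\mu(\varepsilon)\gtrsim_z\frac{q_M(\mu)^{20}}{\varepsilon^2\log^{24}(1/\varepsilon)}.$$

*Proof.* Let $m=N_\mu(\varepsilon)$. By Proposition 3.5, there is $c_z\ge1$ such that Theorem 3.1 applies whenever
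$$c_z\,\varepsilon\sqrt m\log^2(1/\varepsilon)\le\kappa\le\kappa_0.$$
For such $\kappa$ we have $m\le\varepsilon^{-2}$ and $\kappa\ge\varepsilon$, so $\ell\le3\log(1/\varepsilon)$. The second-moment term in Theorem 3.1 is $O_z(\sqrt\varepsilon\log^2(1/\varepsilon))=O_z(\kappa^{1/10})$. Hence
$$q_M(\mu)\lesssim_z\kappa^{1/10}\log(1/\varepsilon)\quad\text{whenever}\quad\log M\ge\frac{27c_1\log^3(1/\varepsilon)}{\log^2(1/\kappa)}.\tag{10}$$

For (a), take $\kappa=\varepsilon^{2\eta/5}$. This choice is admissible for small $\varepsilon$, and $\kappa^{1/10}=\varepsilon^{\eta/25}$.

For (b), take $\kappa=c_z\varepsilon\sqrt m\log^2(1/\varepsilon)$. Either $\kappa>\kappa_0$ or (10) applies. In both cases $\kappa\gtrsim_z(q_M(\mu)/\log(1/\varepsilon))^{10}$, and we solve for $m$. ∎

For separated clusters, the lower bounds add up. The proof is in Appendix A.

**Corollary 3.7.** *Let $k\ge2$ and $h=\lfloor k/2\rfloor$. Let $\mu=\frac1h\sum_{i=1}^h\mu_i$, where the $\mu_i$ are probability measures on unit balls whose centers are at pairwise distance at least $6$. Suppose that $0<\varepsilon\le r^2/3600$ and $q_M(\mu_i)\ge r>0$ for all $i$, with $M$ as in Theorem 3.6(b). Then every $\varepsilon$-coreset for $k$-means with atoms in these balls has size*
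$$\Omega\big(k\,r^{26}\varepsilon^{-2}\log^{-20}(1/\varepsilon)\big).$$

**Discussion of the Assumptions**

*Remark 1 (A collision test).* Let $X,X'\sim\mu$ be independent. If $\mathbb P(\|X-X'\|\le4r)<1/(4M)$, then $q_M(\mu)\ge r$. Indeed, if $q_M(\mu)<r$, then $M$ balls of radius $2r$ carry half the mass. By Cauchy–Schwarz, the collision probability is then at least $1/(4M)$.

*Remark 2 (Gaussian and smoothed data).* Let $y_1,\dots,y_n$ be arbitrary points of the unit ball of $\mathbb R^d$, with $n\le e^d$. Put $x_i=y_i+\delta g_i/\sqrt d$, where $\delta\in(0,1]$ is fixed and the $g_i$ are independent standard Gaussian vectors. All the $x_i$ have norm at most $4$, except with probability $e^{-d}$. Two given points are within distance $\delta/10$ with probability at most $e^{-d}$.

By Remark 1 and Markov's inequality, $q_M\ge\delta/40$ with probability at least $1-8M/n$. So, with high probability, every coreset made of data points has size

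- $\tilde\Omega(\varepsilon^{-2})$ when $\log n\ge2c_2\log^3(1/\varepsilon)$;
- more than $\varepsilon^{-2+\eta}$ when $n\ge\varepsilon^{-2c_2/\eta^2}$ and $\varepsilon$ is small.

*Remark 3 (Two centers are needed).* By Carathéodory's theorem, $1$-means has exact coresets of size $d+2$. The datasets in Remark 2 therefore show that Theorem 3.6 fails for $k=1$, $z=2$.

## 4 The Coreset Exponent of a Distribution

**Theorem 4.1 (Characterization).** *Fix $k\ge2$ and $z\ge1$. Let $\mu$ be any probability measure on $B$, and write $s=s(\mu)$ and $\alpha=\alpha(\mu)$.*

*(a) We have $\alpha\le2$, and $\alpha<2$ if and only if $s<\infty$. For $0<s<\infty$ and an absolute constant $c_3$,*
$$2-c_3s^{-1/3}\le\alpha\le2-\frac4{s^2+s+2}.$$

*(b) If $H=\mathbb R^d$, then*
$$\frac{2s}{s+3}\le\alpha\le\frac{2s}{s+2}.$$

*Partition samplers achieve both upper bounds.*

We need two further estimates, both proved in Appendix B. The first uses stratified sampling [Hab66]. Its determinantal form, and its variance for a fixed test function, are studied in [TGBG26, GTG26]. Here we need a bound that is uniform over all center sets and independent of the ambient dimension.

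**Proposition 4.2.** *Suppose that $\mathrm{OPT}=\inf_{|C|\le k}\mathrm{cost}_z(\mu,C)>0$. Let $m\ge2$, and let $q\in(0,1]$ satisfy $q\ge q_m(\mu)$. Let $V$ be a subspace of dimension at most $p$, where $p\ge1$, and put $\tau=\int\partial(x,V)^2d\mu$. Then some partition sampler with $O(m\log(2/q))$ cells gives, with probability at least $1/2$, an $\varepsilon$-coreset with*
$$\varepsilon\lesssim_z\frac{k\sqrt{\log(m/q)}}{\mathrm{OPT}}\cdot\frac{q\sqrt p+\sqrt\tau}{\sqrt m}.$$

The second sharpens Theorem 3.1 when the dimension is fixed. It combines the Fourier method of discrepancy theory [BC87] with a rank argument for squared kernels, as in [HKNV21]. The resulting exponent $2d/(d+3)$ is familiar from the approximation of zonoids [BLM89].

**Proposition 4.3.** *Let $H=\mathbb R^d$, and let $\nu$ be a probability measure on at most $m$ points of $B$. Let $0<\kappa\le1/2$ satisfy $D\sqrt m\le\kappa$. Then $q_M(\mu)\lesssim\kappa^{2/3}\sqrt{d\log(2m)}$ for some $M\lesssim m\log(1/\kappa)$.*

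*Proof of Theorem 4.1.* If $\mathrm{OPT}=0$, then $\mu$ has finite support and $\alpha=s=0$. Otherwise, Proposition 4.2 with $q=p=1$ gives $\alpha\le2$.

*Upper bounds.* Let $s<s'<\infty$. For large $m$ we may take $q=m^{-1/s'}$, and the sampler has $m^{1+o(1)}$ points. In $\mathbb R^d$, the choice $V=\mathbb R^d$ gives error $m^{-1/2-1/s'+o(1)}$.

In general, take $p=\lceil m^{2/(s'+1)}\rceil$, and let $V$ be spanned by a near-optimal set of $p$ medians. Since $\partial(x,V)\le1$ on $B$, we get $\tau\le2p^{-1/s'}$. The error is then $m^{-1/2-1/(s'(s'+1))+o(1)}$. Letting $s'\downarrow s$ proves both upper bounds.

*Lower bound in (a).* Suppose that $0<\eta<2-\alpha$. Then Theorem 3.6(a) applies for all small $\varepsilon$, so $s\le30c_2/\eta^3$. This proves that $s$ is finite, and letting $\eta\uparrow2-\alpha$ gives the stated inequality.

*Lower bound in (b).* Let $\alpha<a<2$. For every large $m$, there is an $m^{-1/a}$-coreset of size $m$. Propositions 3.5 and 4.3 give $q_M(\mu)\le m^{-(2-a)/(3a)+o(1)}$ for some $M\le m^{1+o(1)}$. Since $q_M$ is nonincreasing in $M$, it follows that $s\le3a/(2-a)$. Equivalently, $a\ge2s/(s+3)$. ∎

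*Remark 4 (Spectral decay is not enough).* Let $X=\sum_ia_iU_ie_i$, where the $e_i$ are orthonormal, the $U_i$ are independent and uniform on $[-1,1]$, all $a_i>0$, and $\sum_ia_i^2\le1$. The projection onto the first $p$ coordinates has quantization dimension $p$, and projections do not increase $q_M$. Hence $s=\infty$ and $\alpha=2$, however quickly the $a_i$ decay.

## 5 Conclusion and Future Work

For bounded data, the exponent $2$ in the coreset size can be lowered precisely when the quantization dimension is finite. The necessary direction has a finite form, which holds at a single accuracy and in every dimension. Determinantal sampling therefore beats the exponent $2$ on every distribution where any method does.

Three questions remain open. First, we obtain the factor $k$ only for $k$-means on separated clusters, and it would be good to have it in general. Second, we have not optimized the exponents in Theorem 3.1, and we do not know whether $M$ can be taken near-linear in $m$, as it can in fixed dimension. Third, we measure compressibility relative to the radius of the data. Heavy-tailed inputs call for a version that is insensitive to outliers.

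## Appendix A. Proof of Corollary 3.7

Let $o_i$ be the center of the $i$-th ball. Write the coreset as $\frac1h\sum_i\nu_i$, where $\nu_i$ lies in that ball and has $m_i$ atoms and mass $w_i$. Put $m=\sum_im_i$.

For a set $C_i$ of one or two points within distance $2$ of $o_i$, let
$$e_i(C_i)=(\mu_i-\nu_i)\big(\partial(\cdot,C_i)^2\big).$$
Under the query $\bigcup_iC_i$, each ball is served by its own centers, at distance at most $3$. So $|\sum_ie_i(C_i)|\le9\varepsilon h$. The $C_i$ can be chosen independently, so the oscillations $\omega_i=\sup e_i-\inf e_i$ satisfy $\sum_i\omega_i\le18\varepsilon h$.

Take $o_i$ as the origin, and let $\|u\|=1$ and $|t|\le1$. Direct expansion gives
$$e_i(\{u\})+e_i(\{-u\})-2e_i(\{0\})=2(1-w_i),$$
$$e_i(\{(t\pm1)u\})-e_i(\{tu\})=(1-w_i)-2(\mu_i-\nu_i)(|\langle u,\cdot\rangle-t|).$$
Thus $|1-w_i|\le\omega_i$. If $\omega_i\le1/2$, it also follows that $D(\mu_i,\nu_i/w_i)\le3\omega_i$.

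Let $\delta=r^2/100$. Call $i$ *good* if $\omega_i\le18\varepsilon/\delta$ and $m_i\le m/(\delta h)$. Note that $18\varepsilon/\delta\le1/2$. At most $2\delta h$ indices are not good. Moreover, $\sum_ie_i(\{o_i\})\le\varepsilon h$, and every index satisfies $e_i(\{o_i\})\ge-w_i\ge-1-\omega_i$. Hence some good $i$ has $e_i(\{o_i\})\le4\delta+38\varepsilon$. For this index,
$$(\mu_i-\nu_i/w_i)(\|\cdot-o_i\|^2)\le4\delta+O(\varepsilon/\delta).$$

Put $\kappa=54\varepsilon\sqrt{m_i}/\delta$. If $\kappa\le\kappa_0$, then Theorem 3.1 applies with $\ell\le3\log(1/\varepsilon)$ and gives
$$r\le r/5+O\big(\kappa^{1/10}\log(1/\varepsilon)\big).$$
So $\kappa\gtrsim(r/\log(1/\varepsilon))^{10}$, and this also holds when $\kappa>\kappa_0$. Therefore
$$m\ge\delta h\,m_i\gtrsim h\,r^{26}\varepsilon^{-2}\log^{-20}(1/\varepsilon).\qquad∎$$

## Appendix B. Technical results related to Theorem 4.1

### B.1 Proof of Proposition 4.2

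*The partition.* Choose a set $A$ of at most $m+1$ points, containing $0$, with $\mathrm{cost}_1(\mu,A)\le2q$. Let $r(x)$ be the least number in $\{q,2q,4q,\dots\}$ that is at least $\partial(x,A)$. Then $\int r\,d\mu\le5q$.

Group the points by their nearest element of $A$ and by the value of $r$. This gives $O(m\log(2/q))$ groups. Cut a group of mass $w$ and radius $r$ into $O(1+mwr/q)$ cells, each either a single point or of mass at most $q/(mr)$. There are $O(m\log(2/q))$ cells in total.

Singleton cells cause no error, so the sums below range over the other cells. For these,
$$\mu(Q)\le\frac1m,\qquad\sum_Q\big(\mu(Q)\operatorname{diam}Q\big)^2\le\frac{2q}m\cdot10q.\tag{11}$$
Let $\nu$ be the weighted sample and $\sigma=\mu-\nu$.

*Reducing the queries.* For a center set $C$, put $\Delta=\partial(0,C)$ and $g_C=(\partial(\cdot,C)/(1+\Delta))^z$. On $B$, this function takes values in $[0,1]$ and is $z/(1+\Delta)$-Lipschitz. Since $\mathrm{OPT}\le1$,
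$$\mathrm{cost}_z(\mu,C)\ge\max\{\mathrm{OPT},(\Delta-1)_+^z\}\ge\mathrm{OPT}\cdot\big((1+\Delta)/3\big)^z.$$
It therefore suffices to bound $\sup_C|\sigma(g_C)|$.

Let $\delta=q/m$. If $\Delta\ge1/\delta$, then $|\sigma(g_C)|\le2z\delta$. Otherwise, centers of norm above $3/\delta$ serve no point, and we replace them by copies of other centers.

Call $(P_Vc,\|P_{V^\perp}c\|)$ the *type* of a center $c$. Fix a $\delta$-net of the possible types, of size $\exp(O(p\log(1/\delta)))$. Moving each center by at most $\delta$ puts its type in the net, and changes $g_C$ by $O(z\delta)$. So we need only consider such centers.

*Fixed types.* Fix the $k$ types, which also fixes $\Delta$. Let $U$ be the supremum of $\sigma(g_C)$ over center sets with these types. For independent uniform signs $e_Q$, write
$$\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_Qe_Q\,\mu(Q)f(X_Q).$$
We use three standard facts [BLM13]:

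- Symmetrization gives $\mathbb EU\le2\mathcal R(\{g_C\})$.
- Composition with an $L$-Lipschitz real function multiplies $\mathcal R$ by at most $L$.
- The expected maximum of $n$ Rademacher sums, each with coefficient vector of norm at most $R$, is at most $R\sqrt{2\log n}$.

The second fact and the identity $\min(a,b)=\frac12(a+b-|a-b|)$ give
$$\mathcal R(\{g_C\})\le z\sum_{i=1}^k\mathcal R(\mathcal F_i),$$
where $\mathcal F_i$ consists of the functions $\|\cdot-c\|$ with $c$ of the $i$-th type.

The function $x\mapsto\|P_Vx-c\|$ depends only on the type of $c$. Subtracting it therefore leaves $\mathcal R(\mathcal F_i)$ unchanged. Let $G$ be an independent isonormal Gaussian process on $H$, so that $\|v\|=\sqrt{\pi/2}\,\mathbb E|G(v)|$. Then
$$\mathcal R(\mathcal F_i)\lesssim\mathbb E\sup_{t\in\mathbb R}\sum_Qe_Q\,\mu(Q)\big(|G(X_Q)-t|-|G(P_VX_Q)-t|\big).$$
The sum is a bounded piecewise linear function of $t$, with at most two breakpoints per cell. Its supremum is attained at a breakpoint. Each bracket is at most $|G(P_{V^\perp}X_Q)|$ in absolute value. The third fact and (11) now give
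$$\mathcal R(\mathcal F_i)\lesssim\sqrt{\tau\log(m/q)/m}.$$

*Concentration.* Changing $X_Q$ within its cell changes $U$ by at most $z\,\mu(Q)\operatorname{diam}Q$. By (11) and the bounded differences inequality,
$$\mathbb P(U>\mathbb EU+a)\le\exp\big(-a^2m/(10z^2q^2)\big).$$
The same argument applies to $-\sigma$. A union bound over the $\exp(O(kp\log(m/q)))$ choices of types, with $a$ a large multiple of $zq\sqrt{kp\log(m/q)/m}$, completes the proof. ∎

### B.2 Proof of Proposition 4.3

*A Fourier estimate.* Write $\hat\sigma(\xi)=\sigma(e^{i\langle\xi,\cdot\rangle})$. For $a\in[-1,1]$, differentiation in $a$ verifies that
$$e^{i\lambda a}=-\frac{\lambda^2}2\int_{-1}^1|a-t|e^{i\lambda t}dt+i\lambda a\cos\lambda+c(\lambda),$$
where $c(\lambda)$ does not depend on $a$. Put $a=\langle u,x\rangle$ for a unit vector $u$, and integrate against $\sigma$. Plancherel's theorem in $t$ gives
$$\int_0^T|\hat\sigma(\lambda u)|^2d\lambda\lesssim(T^4+T^3)D^2.$$
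Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $\Lambda\ge1$. Apply this bound with $u=G/\|G\|$ and $T=2\Lambda\|G\|$, and take expectations. We find $\lambda\in[\Lambda,2\Lambda]$ with
$$\mathbb E|\hat\sigma(\lambda G)|^2\lesssim(\Lambda\sqrt d)^3D^2.$$

*Covering at one scale.* Let $\varphi_x$ be the unit feature vectors of the Gaussian kernel $\langle\varphi_x,\varphi_y\rangle=e^{-\lambda^2\|x-y\|^2/4}$. The operator $S=\int\varphi_x\otimes\varphi_x\,d\sigma(x)$ satisfies $\|S\|_{\mathrm{HS}}^2=\mathbb E|\hat\sigma(\lambda G)|^2$. Let $\Pi$ be the projection onto the span of the feature vectors of the atoms of $\nu$. Then
$$\int(1-\|\Pi\varphi_x\|^2)\,d\mu=-\operatorname{tr}(\Pi S)\le\sqrt m\,\|S\|_{\mathrm{HS}}\lesssim\kappa(\Lambda\sqrt d)^{3/2}.$$

Let $n=4m+1$ and $R=2\sqrt{\log n}$. The set $\{x:\|\Pi\varphi_x\|^2\ge1/2\}$ cannot contain $n$ points at pairwise distance at least $R/\Lambda$. Otherwise the Gram matrix of their feature vectors would have norm at most $2$, giving $n/2\le\sum\|\Pi\varphi_x\|^2\le2m$. Hence $4m$ balls of radius $R/\Lambda$ cover all but $O(\kappa(\Lambda\sqrt d)^{3/2})$ of the mass of $\mu$.

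*Summing over scales.* Let $A$ consist of $0$ and the centers of these balls, for all powers of two $\Lambda\in[1,1/\kappa]$. Then $|A|\lesssim m\log(1/\kappa)$. Put $r_0=2R\sqrt d\,\kappa^{2/3}$. For $r_0\le r\le1$, choosing $\Lambda\in[R/r,2R/r]$ gives
$$\mu\{x:\partial(x,A)>r\}\lesssim(r_0/r)^{3/2}.$$
Integrating over $r$ yields $\mathrm{cost}_1(\mu,A)\lesssim r_0$. ∎
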